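# Monotone Random Access: A Square-Root Law for the Throughput-Fairness Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandit-based access schemes MTOA-L and MTOA-G of Zhao and Dai both approach throughput 1. MTOA-L, which uses local rewards, does so with much poorer short-term fairness. This paper traces the gap to one feature of MTOA-L: a waiting packet never has its transmission probability raised. We call such strategies monotone. On a collision channel with $n$ saturated nodes, every monotone strategy with throughput $\lambda\ge 3/4$, whatever its memory and feedback, has mean waiting time at least $4\Gamma_n n\lambda^2/(1-\lambda)^2$, where $\Gamma_n\to1$ is explicit. In the same range, MTOA-L with two capture states has mean waiting time at most $4n/(1-\lambda)^2$. It is therefore optimal among monotone strategies, including the constant, as $n\to\infty$ and $\lambda\to1$. If the transmission odds may grow by a factor $\rho$ during a wait, the bound is divided by $\rho$ and remains asymptotically tight. For a fixed target on Jain's index over $T$ slots, with $n$ and $T/(\rho n)$ large enough, the minimum throughput loss has order $\sqrt{n/(\rho T)}$.

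## I. Introduction

Slotted Aloha with a common, fixed transmission probability wastes most of the slots of a large network. The waste can be almost eliminated by letting a successful node keep the channel, but the other nodes are then shut out for long periods. An access scheme should thus be judged by the throughput it delivers at a given level of short-term fairness.

### A. Throughput-Fairness Tradeoff of Capture-Based Access

Ma, Misra and Rubenstein [2] showed that with one transmission probability for fresh packets and another for backlogged ones, the throughput of $n$ nodes is at most $n/(2n-1)$. Park and van der Schaar [3] approached throughput 1 with one slot of memory and studied the resulting delay numerically. Peng and Dai [4] approached it with a multi-armed bandit.

The closest work is that of Zhao and Dai [1], who proposed MTOA-L, based on local rewards, and MTOA-G, based on global rewards. Under MTOA-L, a Head-of-Line (HOL) packet is sent with probability 1 until it has failed $n_C$ times, and with a small constant probability afterwards. Within this family they found that $n_C=2$ capture states give the best tradeoff. They argued intuitively that varying the small probability would not help. With 100 nodes and a common fairness requirement, they reported throughputs of 0.915 for MTOA-L and 0.998 for MTOA-G, and attributed the difference to the rewards.

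The two schemes differ in a second respect. A node waiting under MTOA-G falls silent during a reservation and resumes contention afterwards. A node waiting under MTOA-L never raises its transmission probability, and the same holds for exponential and polynomial backoff in their probabilistic form. This leads to our question: *if nodes may use any memory and any feedback, but a waiting packet may only back off, by how much can MTOA-L be improved?*

Existing limits do not answer it. The tradeoff of Xie and Weber [5] concerns fixed transmission probabilities and long-term rates. General bounds on delay and age [3], [6] have order $n/\lambda$ and stay finite as $\lambda\to1$. Other bandit rules have been compared with MTOA-L by simulation [7]. Decoupling approximations can fail when some nodes capture the channel [8], so they cannot supply a converse.

### B. A Square-Root Law for Monotone Access

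We show that, in terms of mean waiting time, the possible improvement vanishes in large networks at high throughput. Theorem 1 is a converse for all monotone strategies with throughput at least $3/4$, valid for every $n$. Theorem 2 shows that MTOA-L meets it within a factor that tends to 1 as $n\to\infty$ and $\lambda\to1$. In the 100-node example, with the fairness formula that [1] applies to MTOA-L, no symmetric stationary monotone strategy reaches throughput 0.921.

In this regime, global rewards bring a substantial gain only if nodes use them to raise their transmission probabilities. Theorems 1 and 3 measure that gain. Theorem 4 gives a converse directly for Jain's index.

The proofs use no decoupling approximation. A square-root balance between idle time and collisions also appears in the wakeup bound of Biswas and Young [9], which concerns the first success of a batch. Our argument uses standard thinning, and one step parallels the comparison of heterogeneous and homogeneous exponential lifetimes in [10].

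Section II sets up the model. Section III presents the converse, and Section IV the matching strategies. Section V treats Jain's index, and Section VI concludes. Proofs are in the appendices.

## II. System Model

There are $n\ge2$ saturated nodes and slots $t=1,2,\dots$. A slot is idle, a success or a collision according to whether zero, one or several nodes transmit.

Let $\mathcal F_t$ be the history of the whole network before the transmissions of slot $t$, including any private or shared randomization. A strategy gives each Node $i$ an $\mathcal F_t$-measurable probability $p_i(t)$. Given $\mathcal F_t$, the nodes transmit independently with these probabilities. Nodes may thus have identities, clocks and complete knowledge of the past.

Write $z_t$, $s_t$ and $c_t$ for the conditional probabilities that slot $t$ is idle, a success and a collision.

### A. Monotone and $\rho$-Bounded Strategies

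The *odds* of Node $i$ are $\theta_i(t)=p_i(t)/(1-p_i(t))\in[0,\infty]$. For $1\le\rho<\infty$, a strategy is **$\rho$-bounded** if

$$\theta_i(u)\le\rho\,\theta_i(t)\quad\text{whenever } t<u \text{ and Node } i \text{ has no success in slots } t,\dots,u-1. \tag{1}$$

It is **monotone** if (1) holds with $\rho=1$. Nothing restricts the probability that a node chooses immediately after its own success.

Every non-increasing backoff sequence $q_0\ge q_1\ge\cdots$ is monotone. So is every learner whose transmission probability is a fixed non-decreasing function of a score that can rise only at its own successes. This includes MTOA-L for all parameter values.

MTOA-G is not $\rho$-bounded for any $\rho$, since its odds rise from zero. The same is true of backoff counters and of learners that settle on a slot in a frame. The latter can become collision-free with acknowledgements alone [11], so locality of feedback does not by itself impose a tradeoff.

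### B. Throughput and Short-Term Fairness

Let $R_i(t)\in\{1,2,\dots,\infty\}$ be the number of slots from $t$ through the next success of Node $i$, both ends included. The network throughput and the **mean waiting time** are

$$\lambda=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H \mathbb E s_t,\qquad \Delta=\limsup_{H\to\infty}\frac1{nH}\sum_{t=1}^H\sum_{i=1}^n\mathbb E R_i(t). \tag{2}$$

Up to half a slot, $\Delta$ is the average delay of [3].

It also determines the quantity optimized for MTOA-L in [1]. In a symmetric stationary ergodic network, let $D$ be the service time of a HOL packet, with mean $\bar D=n/\lambda$ and variance $\sigma_D^2$. Each service contributes $D(D+1)/2$ to $\sum_tR_i(t)$, so

$$\sigma_D^2/\bar D=2\Delta-1-n/\lambda. \tag{3}$$

The analysis in [1] evaluates fairness over $T$ slots by

$$\hat J_T=\Big(1+\frac{\sigma_D^2}{\bar D\,T}\Big)^{-1}. \tag{4}$$

Formula (4) is a renewal approximation to Jain's index and need not be accurate for general strategies. We therefore also consider the index itself. If Node $i$ has $N_i$ successes in slots $t,\dots,t+T-1$, put

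$$J_T(t)=\frac{(\sum_iN_i)^2}{n\sum_iN_i^2},\qquad \bar J_T=\liminf_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb EJ_T(t), \tag{5}$$

with $J_T(t)=0$ if the window has no success.

## III. Limit of the Throughput-Fairness Tradeoff

Let $m=n-1$. In slot $t$, discard one node with the largest transmission probability, and let $\Theta_t$ be the sum of the odds of the other $m$ nodes.

The intuition is as follows. A node with finite odds succeeds with probability $z_t\theta_i(t)$, so waiting nodes can be served only if the network tolerates idle slots. Under a monotone strategy, the odds with which a node eventually wins have been causing collisions throughout its wait. If fractions $z$ and $c$ of the slots are idle and collided, one expects a wait of about $n/(zc)\ge4n/(1-\lambda)^2$.

The difficulty is that odds may be unequal and time-varying, and idle slots may be placed in response to who is still waiting. The next two lemmas account for these possibilities.

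### A. Cost in Idle Slots

**Lemma 1.** *Let $f,w$ be nonnegative functions on $\{1,2,\dots,\infty\}$, with $f$ non-decreasing and $w(\infty)=0$. Let $\psi$ be convex and non-increasing on $(0,\infty)$, extended to $0$ and $\infty$ by limits, with $\psi(\infty)=0$. Suppose that*

$$\psi(x)\le f(r)+w(r)/x\quad\text{for all } r \text{ and all } x\in(0,\infty). \tag{6}$$

*Then every $\rho$-bounded strategy satisfies, for every $t$,*

$$\mathbb E\Big[\sum_{i=1}^nf(R_i(t))+\sum_{r\ge1}w(r)z_{t+r-1}\,\Big|\,\mathcal F_t\Big]\ge\sum_{k=1}^m\psi\Big(\frac{k\rho\Theta_t}{m}\Big). \tag{7}$$

*Proof:* See Appendix A.

### B. Cost in Collisions

Define

$$g(x)=\min_{a\ge0}\,(a+xe^{-a})=\begin{cases}x,&0\le x\le1,\\ 1+\ln x,&x\ge1.\end{cases}$$

**Lemma 2.** *For any transmission probabilities and any $0<b\le1/7$,*

$$g\Big(\frac{eb}{\Theta_t}\Big)\ge(3+b)s_t-\frac{1-b}{b}\,c_t. \tag{8}$$

*Moreover, $h_t=\max\{2s_t-1,0\}$ satisfies $h_t\Theta_t\le c_t$, where $0\cdot\infty=0$.*

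*Proof:* See Appendix B.

### C. Lower Bound on the Mean Waiting Time

Let

$$\gamma=\frac{m}{e\,(m!)^{1/m}},\qquad \Gamma_n=\gamma\,\frac{m^2}{n^2}.$$

By Stirling's formula, $\Gamma_n=1-O(\ln n/n)$. For example, $\Gamma_{100}\approx0.949$ and $\Gamma_{1000}\approx0.994$.

**Theorem 1.** *Every $\rho$-bounded strategy with $\lambda\ge3/4$ satisfies*

$$\Delta\ge\frac{4\,\Gamma_n\,n\,\lambda^2}{\rho\,(1-\lambda)^2}. \tag{9}$$

*In particular, $\lambda=1$ forces $\Delta=\infty$.*

*Proof:* See Appendix C.

Equivalently, $(1-\lambda)/\lambda\ge2\sqrt{\Gamma_nn/(\rho\Delta)}$. The throughput loss can decay only as the inverse square root of the permitted waiting time.

## IV. Strategies Attaining the Limit

### A. MTOA-L

In MTOA-L [1], each node keeps a value $Q$, initially zero. It transmits with probability 1 if $Q>0$, and with probability $q=1/(L+1)$ otherwise, where $L\ge1$ is the number of null actions. A success changes $Q$ to $(1-\alpha)Q+\alpha$, and a failure changes it to $(1-\alpha)Q$. A value at most $Q_{th}$ is reset to zero.

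**Theorem 2.** *Let $0<\alpha<1$ and $(1-\alpha)^2\le Q_{th}<\alpha(1-\alpha)$. Then MTOA-L has exactly two capture states, and $\lambda\to1$ as $L\to\infty$. Whenever $\lambda\ge3/4$,*

$$\Delta\le\frac{4n}{(1-\lambda)^2}. \tag{10}$$

*Proof:* See Appendix D.

The setting $\alpha=0.9$, $Q_{th}=0.05$ of [1] satisfies the hypothesis. Since the right side of (9) increases with $\lambda$, the two theorems give the following.

**Corollary 1.** *Suppose that MTOA-L, set as in Theorem 2, has throughput $\lambda\ge3/4$ and mean waiting time $\Delta_L$. Every monotone strategy with throughput at least $\lambda$ has mean waiting time at least $\Gamma_n\lambda^2\Delta_L$.*

The factor $\Gamma_n\lambda^2$ tends to 1 as $n\to\infty$ and $\lambda\to1$. In this limit, the intuition of [1] that one non-capture probability suffices is correct. The corollary also shows that clocks, identities and global rewards give a monotone strategy no first-order advantage over MTOA-L.

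### B. Between MTOA-L and MTOA-G

Fix $\rho\ge1$ and an integer $M\ge\rho$, and put $\theta=1/(n\sqrt{\rho M})$. Consider the following variant of MTOA-G.

*All nodes contend with odds $\rho\theta$ until one succeeds. In the next $M-1$ slots, the winner transmits with probability 1 and the others with odds $\theta$. Contention then resumes.*

A node needs only its own actions, the global reward and a counter to follow this rule.

**Theorem 3.** *This strategy is $\rho$-bounded. With $\eta=\sqrt{\rho/M}$, it satisfies*

$$1-\lambda\le\frac{1+e^\eta}{\sqrt{\rho M}},\qquad \Delta\le nM(1+\eta e^\eta),\qquad \bar J_T\ge\frac{\lambda}{1+nM/T}. \tag{11}$$

*Proof:* See Appendix D.

Hence $\rho(1-\lambda)^2\Delta\le4n(1+O(\eta))$. For every $\rho$, the constant 4 in Theorem 1 is attained as $n\to\infty$ and $M/\rho\to\infty$. In that limit, allowing the odds to rise by a factor $\rho$ divides the optimal throughput loss by $\sqrt\rho$.

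### C. Comparison

Table I uses the requirement $\hat J_T\ge0.99$ at $T=10^7$ from [1]. For a symmetric stationary ergodic strategy with $\lambda\ge3/4$, (3) and (4) give $2\Delta\le T/99+1+4n/3$. Inserting this in (9) yields the middle column.

**Table I. Throughput subject to $\hat J_T\ge0.99$, $T=10^7$**

| $n$ | MTOA-L, as reported in [1] | Any such monotone strategy | MTOA-G |
|---|---|---|---|
| 100 | 0.915 | below 0.921 | above 0.996 |
| 1000 | 0.747 | below 0.783 | above 0.966 |

The MTOA-G entries come from Appendix D, with batch sizes 500 and 49. They are lower than those in [1] because the table applies (4) to packets in every column, whereas [1] applies it to batches for MTOA-G.

## V. Tradeoff Under Jain's Index

Lemma 1 also bounds the fraction of nodes that receive no service in a window. This gives a converse that does not use approximation (4). Define

$$\varphi(\zeta)=\begin{cases}1-\sqrt{\zeta/2},&0\le\zeta\le1/2,\\ \tfrac12e^{1/2-\zeta},&\zeta\ge1/2.\end{cases}$$

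**Theorem 4.** *For every $T\ge1$, every $\rho$-bounded strategy with $\lambda>1/2$ satisfies*

$$1-\bar J_T\ge\frac{2\lambda-1}{n}\Big(m\varphi(\zeta)-\frac12\Big),\qquad \zeta=\frac{\rho T(1-\lambda)^2}{4m(2\lambda-1)^2}. \tag{12}$$

*Proof:* See Appendix E.

**Corollary 2.** *For each $J\in(0,1)$, there are positive constants $a_0,a_1,a_2$, depending only on $J$, with the following property. If $n\ge a_0$ and $T\ge a_0\rho n$, then the infimum of $1-\lambda$ over $\rho$-bounded strategies with $\bar J_T\ge J$ lies between $a_1\sqrt{n/(\rho T)}$ and $a_2\sqrt{n/(\rho T)}$.*

*Proof:* See Appendix E.

For $n=100$ and $T=10^7$, (12) shows that every monotone strategy with $\bar J_T\ge0.99$ has $\lambda<0.988$. The throughput of 0.998 reported for MTOA-G is thus out of reach for monotone strategies under the exact index as well.

## VI. Conclusion

If the odds of a waiting packet can grow by at most a factor $\rho$, the smallest mean waiting time is asymptotically $4n/(\rho(1-\lambda)^2)$ in large networks near full throughput. MTOA-L with two capture states attains this limit for $\rho=1$. Its disadvantage relative to MTOA-G is shared by every strategy that only backs off, including those that receive global rewards.

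The sharp constant is established for the mean waiting time. For Jain's index we obtain the order of the loss at a fixed target $J$, but not its exact dependence on $J$. The exact optimum at fixed $n$ and $\lambda$ also remains open.

## Appendix A: Proof of Lemma 1

Condition on $\mathcal F_t$. If $\Theta_t=\infty$, the right side of (7) is zero, so assume $\Theta_t<\infty$. Let $S$ be the set of $m$ nodes defining $\Theta_t$. Fix $\epsilon>0$ and put $v_i=\rho\theta_i(t)+\epsilon$ for $i\in S$, and $V=\sum_{i\in S}v_i$.

*1) Construction of the future.* For $u\ge t$, let $S(u)$ be the nodes of $S$ with no success in slots $t,\dots,u-1$. By (1), each $i\in S(u)$ has $\theta_i(u)\le v_i<\infty$. Its conditional probability of success in slot $u$ is therefore $z_u\theta_i(u)$.

Let $G_u$ be the event that slot $u$ is idle or is a success of a node in $S(u)$. Given $\mathcal F_u$ and $G_u$, these outcomes have probabilities proportional to $1$ and $(\theta_i(u))_{i\in S(u)}$.

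Take an infinite i.i.d. sequence of labels. Each equals $0$ with probability $1/(1+V)$, and equals $i\in S$ with probability $v_i/(1+V)$. Generate slot $u$ as follows, using independent auxiliary randomness.

- Decide whether $G_u$ occurs, with its correct conditional probability. If it does not, draw the transmissions from their conditional law.
- If it does, read unused labels in order until one is accepted. Label $0$ is always accepted. A label $i\in S(u)$ is accepted with probability $\theta_i(u)/v_i$. Other labels are rejected.
- An accepted $0$ makes the slot idle. An accepted $i$ makes it a success of Node $i$.

This rejection sampling reproduces the law of the network. Every $0$ that is read produces a distinct idle slot, and no node of $S$ succeeds before its label has been read.

*2) Stages.* For $k=m,\dots,1$, say that a label belongs to Stage $k$ if exactly $k$ nodes of $S$ are absent from the labels preceding it. Let $V_k$ be the total weight of those $k$ nodes. It is determined by the label sequence, whether or not the network reads that far.

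The next new node in the sequence is $i$ with probability $v_i/V_k$. Given the absent nodes, the mean of $V_{k-1}$ is thus $V_k-\sum v_i^2/V_k$, where the sum runs over those nodes. By the Cauchy–Schwarz inequality this is at most $(1-1/k)V_k$. Since $V_m=V$,

$$\mathbb EV_k\le kV/m. \tag{13}$$

Let $t+r_k-1$ be the slot in which the last label of Stage $k$ is read, with $r_k=\infty$ if this never happens. The $r_k$ mark the first readings of the $m$ nodes of $S$. Since $f$ is nonnegative and non-decreasing,

$$\sum_{i=1}^nf(R_i(t))\ge\sum_{k=1}^mf(r_k). \tag{14}$$

*3) Charging idle slots.* Just before a label of Stage $k$ is read, $V_k$ and the current slot are known, and the label is independent of everything generated so far. It is $0$ with probability $1/(1+V)$, and it ends the stage with probability $V_k/(1+V)$. Summing over all readings gives

$$\mathbb E\frac{w(r_k)}{V_k}=\mathbb E\sum_{r\ge1}w(r)\,\mathbf 1\{\text{a label } 0 \text{ of Stage } k \text{ is read in slot } t+r-1\}.$$

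The sum of the right side over $k$ is at most $\mathbb E\sum_rw(r)z_{t+r-1}$. By (14), (6), Jensen's inequality and (13), the left side of (7) is at least

$$\sum_{k=1}^m\mathbb E\Big[f(r_k)+\frac{w(r_k)}{V_k}\Big]\ge\sum_{k=1}^m\mathbb E\psi(V_k)\ge\sum_{k=1}^m\psi\Big(\frac{kV}{m}\Big).$$

Letting $\epsilon\downarrow0$ proves (7). ∎

## Appendix B: Proof of Lemma 2

Omit $t$. Both claims are trivial if $\Theta=0$. If $\Theta=\infty$, two nodes transmit surely, so $s=0$ and both claims hold. Assume $0<\Theta<\infty$, and let Node 1 be the discarded node. By continuity we may take $\theta_1<\infty$.

*1) Reduction to two vectors.* Counting only collisions of exactly two nodes,

$$s=z(\theta_1+\Theta),\qquad c\ge z\Big(\theta_1\Theta+\frac12\Big(\Theta^2-\sum_{i\ge2}\theta_i^2\Big)\Big).$$

The sum $\sum_{i\ge2}\theta_i^2$ is at most $\theta_1\Theta$ and at most $\Theta^2$. Hence

$$c\ge s\Theta/2,\qquad c\ge s\Theta-z\Theta^2. \tag{15}$$

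With $a=\min\{z,\,s/(2\Theta)\}$,

$$(z,s,c)=(s-2a\Theta)(0,1,\Theta)+a(1,2\Theta,\Theta^2)+(z-a)(1,0,0)+(c-s\Theta+a\Theta^2)(0,0,1).$$

All coefficients are nonnegative, the last by (15). Each of the four vectors satisfies $\Theta(s-z-c)\le c$. Since $s-z-c=2s-1$ for the original vector, $h\Theta\le c$ follows.

After the four vectors are normalized to have sum 1, the decomposition is a convex combination. It suffices to check (8) for each normalized vector. For the last two, the right side of (8) is nonpositive. For the first two, put $y=\Theta/b$.

*2) The vector $(0,1,\Theta)/(1+\Theta)$.* The right side of (8) is

$$\frac{3+b-(1-b)y}{1+by}=2-\frac{(1+b)(y-1)}{1+by}.$$

It is nonpositive for $y\ge11/3$. For $y<11/3$, we have $b^2y<1$ and

$$\frac{d}{dy}\Big[\frac{(1+b)(y-1)}{1+by}-\ln y\Big]=\frac{(y-1)(1-b^2y)}{y(1+by)^2}.$$

The bracket thus has minimum $0$, at $y=1$. The right side of (8) is at most $2-\ln y\le g(e/y)$.

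*3) The vector $(1,2\Theta,\Theta^2)/(1+\Theta)^2$.* The right side of (8) is

$$\frac{\Theta}{(1+\Theta)^2}\big(6+2b-(1-b)y\big)\le\frac{\Theta}{(1+\Theta)^2}\cdot\frac{44-6y}{7}.$$

We bound this by $\min\{1,e/y\}$, which is at most $g(e/y)$. For $y\ge22/3$ it is nonpositive. For $7\le y\le22/3$ it is at most $1/14$. For $y\le7$, we have $\Theta\le y/7\le1$, so it is at most $y(44-6y)/(7+y)^2$.

This last expression is below 1, because $7y^2-30y+49>0$. It is also below $8/(3y)<e/y$, because with $d=y-4$,

$$8(7+y)^2-3y^2(44-6y)=2\big[(9y+10)d^2-8d+4\big]\ge2(10d^2-8d+4)>0.$$

This proves (8). ∎

## Appendix C: Proof of Theorem 1

Choose horizons $H\to\infty$ along which the time averages of $\mathbb Es_t$, $\mathbb Ez_t$ and $\mathbb Ec_t$ converge to $\lambda$, $\bar z$ and $\bar c$. Then $\bar z+\bar c=1-\lambda$. For any nonnegative $w$,

$$\sum_{t=1}^H\sum_{r\ge1}w(r)\mathbb Ez_{t+r-1}\le\Big(\sum_{r\ge1}w(r)\Big)\sum_{t=1}^H\mathbb Ez_t+\sum_{r\ge1}rw(r). \tag{16}$$

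Fix $0<b\le1/7$ and put

$$B=\frac{\rho b}{\gamma},\qquad \tau=\frac{\gamma m(1-b)}{\rho b^2}.$$

Apply Lemma 1 with

$$f(r)=r/\tau,\qquad w(r)=Be^{-r/\tau},\qquad \psi(x)=g(B/x).$$

Condition (6) follows from the definition of $g$. The derivative of $\psi$ is $-1/x$ for $x\le B$ and $-B/x^2$ for $x\ge B$, so $\psi$ is convex and decreasing.

The function $u\mapsto g(e^u)$ is also convex. By Jensen's inequality, the right side of (7) satisfies

$$\sum_{k=1}^mg\Big(\frac{bm}{\gamma k\Theta_t}\Big)\ge m\,g\Big(\frac{bm}{\gamma(m!)^{1/m}\Theta_t}\Big)=m\,g\Big(\frac{eb}{\Theta_t}\Big).$$

Now apply (8), take expectations and average over $t$. Since $\sum_rw(r)\le B\tau=m(1-b)/b$ and $\sum_r rw(r)<\infty$, (16) gives

$$\frac{n\Delta}{\tau}+m\frac{1-b}{b}\bar z\ge m\Big[(3+b)\lambda-\frac{1-b}{b}\bar c\Big].$$

That is,

$$\frac{n\Delta}{m\tau}\ge(3+b)\lambda-\frac{1-b}{b}(1-\lambda). \tag{17}$$

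If $\lambda=1$, letting $b\downarrow0$ gives $\Delta=\infty$. Otherwise take $b=(1-\lambda)/(1+\lambda)$, which is at most $1/7$ because $\lambda\ge3/4$. The right side of (17) then equals $1-b$. Hence

$$\Delta\ge\frac{\gamma m^2}{\rho n}\Big(\frac{1-b}{b}\Big)^2=\frac{\gamma m^2}{\rho n}\Big(\frac{2\lambda}{1-\lambda}\Big)^2,$$

which is (9). ∎

## Appendix D: Proofs of Theorems 2 and 3

Each strategy below runs in independent cycles. A cycle starts with a contention period, whose length, including the winning slot, is geometric with mean $1/s_0$. A holding period with mean $\mu$ follows. The winners are i.i.d. uniform and independent of the pattern of idle, successful and collided slots. Put $C=1/s_0+\mu$.

In each case, the expected remainder of a holding period is at most $\mu$. From any contention slot, a given node needs on average $n$ contention periods, separated by $n-1$ holding periods, to win. Therefore

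$$\Delta\le\mu+n/s_0+(n-1)\mu=nC. \tag{18}$$

*1) MTOA-L.* After a success, $Q\in[\alpha,1]$. One failure leaves $Q\ge\alpha(1-\alpha)>Q_{th}$. A second consecutive failure leaves $Q\le(1-\alpha)^2\le Q_{th}$. While one node has $Q>0$, no other node can succeed. The winner thus holds the channel until its first two consecutive failures.

Each of its transmissions fails independently with probability $u=1-(1-q)^{n-1}$. The mean time to two consecutive failures is $\mu=(1+u)/u^2$. After one failure, the mean remainder is $1/u^2\le\mu$.

Each success is the last of its cycle with probability $u^2$, so a cycle contains $1/u^2$ successes on average. With $s_0=nq(1-u)$, the renewal-reward theorem gives

$$\frac1\lambda=u^2C=1+u+\frac{u^2}{nq(1-u)}\le\frac{1+u-u^2}{1-u}, \tag{19}$$

where we used $u\le nq$. In particular, $\lambda\to1$ as $L\to\infty$.

If $\lambda\ge3/4$, then $u\le1/3$ by (19). Since $(1-\lambda)^2/\lambda$ decreases in $\lambda$, (18) and (19) give

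$$(1-\lambda)^2\Delta\le\frac{n(1-\lambda)^2}{u^2\lambda}\le\frac{n(2-u)^2}{1-2u^2+u^3}\le4n.$$

The last step is equivalent to $9u-4u^2\le4$, which holds for $u\le1/3$. This proves Theorem 2. ∎

*2) The strategy of Theorem 3.* A node's odds become infinite only after its own success. Otherwise they equal $\theta$ or $\rho\theta$, so (1) holds.

Put $x=n\theta=1/\sqrt{\rho M}$, and note that $x\le\eta$ and $1/\eta=Mx$. Here $\mu=M-1$ and

$$s_0=\eta(1+\eta/n)^{-n}\ge\eta e^{-\eta}.$$

Thus $M\le C\le M(1+xe^\eta)$, and (18) gives the bound on $\Delta$.

A holding slot fails with probability at most $x$. The expected number of lost slots in a cycle is therefore at most $1/s_0+Mx\le Mx(1+e^\eta)$. Dividing by $C\ge M$ gives the bound on $1-\lambda$.

For Jain's index, condition on the slot pattern. Let cycle $j$ have $B_j\le M$ successes in the window, and let $N=\sum_jB_j\le T$. Since the winners are independent and uniform, the conditional mean of $\sum_iN_i^2$ is at most $N^2/n+\sum_jB_j^2\le N^2/n+MN$. By Jensen's inequality, the conditional mean of $J_T(t)$ is at least

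$$\frac{N}{N+nM}\ge\frac{N}{T+nM}.$$

The time average of $\mathbb EN$ is $\lambda T$, which completes the proof of Theorem 3. ∎

*3) MTOA-G in Table I.* With $L=n-1$ and batch size $M$, we have $1/s_0<e$ and $\mu=M-1$, and no holding slot fails. Hence $\lambda>M/(M+e-1)$ and $\Delta<n(M+e-1)$. The entries follow from (3) and (4).

## Appendix E: Proofs of Theorem 4 and Corollary 2

*1) Theorem 4.* By the Cauchy–Schwarz inequality, $J_T(t)$ is at most the fraction of nodes served in the window. Thus

$$n(1-J_T(t))\ge\sum_i\mathbf 1\{R_i(t)>T\}.$$

Let $\chi(a)=1-a/4$ for $0\le a\le2$, and $\chi(a)=1/a$ for $a\ge2$. This function is convex, decreasing and at most $\min\{1,1/a\}$. For $\omega>0$, Lemma 1 therefore applies with

$$f(r)=\mathbf 1\{r>T\},\qquad w(r)=\omega\mathbf 1\{r\le T\},\qquad \psi(x)=\chi(x/\omega).$$

Write $\Psi(\Theta_t)$ for the right side of (7). The function $\Psi$ is nonnegative, convex and decreasing.

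Use the horizons of Appendix C, and put $h=2\lambda-1$. Choose $c^*>0$ with $c^*\ge\bar c$ and $\bar zc^*\le(1-\lambda)^2/4$. This is possible because $\bar z+\bar c=1-\lambda$.

We have $\Psi(\Theta_t)\ge h_t\Psi(\Theta_t)$. In the limit, the time average of $\mathbb Eh_t$ is at least $h$. By Lemma 2, that of $\mathbb E[h_t\Theta_t]$ is at most $c^*$. Jensen's inequality with weights $h_t$, together with (7) and (16), gives

$$n(1-\bar J_T)+\omega T\bar z\ge h\,\Psi(c^*/h). \tag{20}$$

For $y>0$, take $\omega=y\rho c^*/(mh)$. Then $\omega T\bar z\le hy\zeta$. The trapezoidal rule overestimates the integral of a convex function, so

$$\Psi(c^*/h)=\sum_{k=1}^m\chi(k/y)\ge\int_0^m\chi(a/y)\,da-\frac12.$$

Hence (20) yields

$$\frac{n(1-\bar J_T)}{h}\ge\int_0^m\chi(a/y)\,da-y\zeta-\frac12. \tag{21}$$

The integral equals $y\big(\tfrac32+\ln\tfrac{m}{2y}\big)$ for $y\le m/2$, and $m-\tfrac{m^2}{8y}$ for $y\ge m/2$.

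If $\zeta\ge1/2$, take $y=\tfrac m2e^{1/2-\zeta}$. If $0<\zeta<1/2$, take $y=m/\sqrt{8\zeta}$. If $\zeta=0$, let $y\to\infty$. In each case the right side of (21) becomes $m\varphi(\zeta)-1/2$, which proves (12). ∎

*2) Corollary 2.* Suppose that $T\ge n$ and $1-\lambda\le a_1\sqrt{n/(\rho T)}$, with $a_1<1/2$. Then $1-\lambda\le a_1$ and $\zeta\le a_1^2/(2(1-2a_1)^2)$. For $a_1$ small enough and $n$ large enough, depending only on $J$, the right side of (12) exceeds $1-J$. Then $\bar J_T<J$, which proves the lower bound.

For the upper bound, put $\delta=(1-J)/2$ and $M=\lfloor\delta T/n\rfloor$. If $a_0$ is large enough, then $M\ge\max\{\rho,\delta T/(2n)\}$ and $(1+e)/\sqrt{\rho M}\le\delta$. Theorem 3 gives

$$\bar J_T\ge\frac{1-\delta}{1+\delta}\ge J,\qquad 1-\lambda\le(1+e)\sqrt{\frac{2n}{\delta\rho T}}.$$

This proves the upper bound. ∎
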